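# UNREHEARSED EDITS UNDER NONDEGENERATE SGD NOISE: A SHARP FOURTH-POWER LIFETIME CEILING FOR FACTORIZED LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the lifetime of the best one-shot edit when subsequent SGD never presents the edited input. The network has a factorized linear layer $VW$, which may feed a nonlinear computation. We assume nondegenerate gradient noise and small, slowly varying step sizes $\eta_t$. The data law may depend on time and on rotation-invariant functions of the current weights. Survival requires bounded weights, a product of rank at least $r$, and an acceptable readout on the edited input. If $r\ge9$ and the convex hull of the acceptable readouts avoids zero, then at every hidden width every edit survives $N$ steps with probability at most $2\exp(-c\sum_{t<N}\eta_t^4)$. If the width equals $r\ge2$, the same bound holds whenever a hidden rotation can spoil each acceptable edit. For that larger class of edits at arbitrary width, we prove the bound with exponent eight. No convergence, stationarity, or proximity to a minimum is assumed. The exponent four is optimal: for absolute-loss matrix sensing, the best lifetime at constant step size is $\Theta(\eta^{-4})$.

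## 1 INTRODUCTION

Fine-tuning often removes a model edit even though the edit is absent from the new data (Wen & Zhang, 2025; He et al., 2025; Cheng et al., 2026). Such experiments cannot tell whether a better editing method would have lasted. Anonymous (2026) makes that question precise by maximizing survival probability over all legal edits. That paper proves a separation for one linear learner. Its argument depends on ridge shrinkage and on a budget in stored coordinates, and it leaves ridge-free, nonlinear, and representation-invariant limitations open.

We prove a limitation of this kind for edits that later training does not rehearse. The editor may rewrite every weight within an arbitrary norm bound. The result therefore applies at every checkpoint age and under every movement budget.

**The mechanism and its scope.** Training treats $(V,W)$ and $(VQ^\top,QW)$ identically when $Q$ is orthogonal. An absent input has a fixed embedding $k$, so its readout $Vk$ does depend on $Q$. Because SGD steps do not commute, two short minibatch sequences can reach the same rotation-invariant state with hidden frames that differ by order $\eta^2$. Later training receives no signal of the difference. The chain is

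$$\text{noncommuting steps}\longrightarrow\text{unobserved rotations of size }\eta^2\longrightarrow\text{failure within order }\eta^{-4}\text{ steps}.$$

Rotational drift near minima has been studied before, with diffusion of order $\eta^3$ per step (Pashakhanloo & Koulakov, 2023). Here we determine how far any loss, feedback rule, or factorization satisfying our hypotheses can suppress it.

**Results.** Under the noise and rank conditions of Sections 2 and 3, Theorem 3 bounds the survival of every edit. Its exponent is four or eight, independently of all dimensions. Theorem 4 gives an ordinary SGD learner that attains exponent four. In the fourth-power cases, Corollary 5 identifies $t^{-1/4}$ as the critical step-size decay for permanent edits.

**What "unrehearsed" means here.** The edited input receives no gradient, and the data stream does not monitor its readout. The stream may otherwise be nonstationary and may react to the current predictor.

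## 2 OPERATIONAL FORMULATION

All norms are Euclidean or Frobenius.

### 2.1 Learner and data stream

Let $V\in\mathbb R^{p\times h}$ and $W\in\mathbb R^{h\times d}$, and let $\psi\in\mathbb R^q$ collect the other trained parameters, with $q=0$ allowed. The training loss depends on the factors through $P=VW$. Write $(G_t,g_t)$ for the minibatch gradient, or subgradient, with respect to $(P,\psi)$. With ridge $\lambda\ge0$, the updates are

$$\begin{aligned}
V_{t+1}&=(1-\eta_t\lambda)V_t-\eta_tG_tW_t^\top,\\
W_{t+1}&=(1-\eta_t\lambda)W_t-\eta_tV_t^\top G_t,\\
\psi_{t+1}&=(1-\eta_t\lambda)\psi_t-\eta_tg_t.
\end{aligned}\tag{1}$$

The step sizes are deterministic and positive, and satisfy

$$0\le\eta_t-\eta_{t+1}\le\eta_t^4.\tag{2}$$

Constant steps are included. Put $\tau_j(N)=\sum_{t<N}\eta_t^j$.

Set

$$n=p+d,\qquad Z=\begin{pmatrix}V\\W^\top\end{pmatrix},\qquad X=ZZ^\top.$$

The matrix $X$ determines the factors up to an orthogonal change of hidden basis. Its upper right block is $X_{12}=P$.

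We assume that the conditional law of $(G_t,g_t)$ given the past depends only on $(t,X_t,\psi_t)$. We also assume **one** of the following noise conditions.

**(N1) A spread-out component.** This conditional law dominates a measurable sub-probability kernel of mass at least $\alpha>0$, density at most $L$, and support in the ball of radius $L$. The constants are independent of time and state. The loss need not be smooth.

**(N2) Rich samples.** We have $(G_t,g_t)=\gamma(P_t,\psi_t;\xi_t)$. The conditional law of the minibatch $\xi_t$ depends only on $(t,X_t,\psi_t)$. It dominates $\alpha>0$ times Lebesgue measure on a fixed bounded, connected, open set $\Xi$. The map $\gamma$ is jointly $C^1$ for $\xi\in\Xi$, and $\gamma(P,\psi;\cdot)$ is rich at each $(P,\psi)$ occurring in the safe set defined below.

A map $(G,g)$ on $\Xi$ is *rich* if, for symmetric $S_1,S_2$, the function

$$\langle B,G\rangle+\langle v,g\rangle+\langle S_1,GG^\top\rangle+\langle S_2,G^\top G\rangle\tag{3}$$

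is constant only when $B=0$, $v=0$, and $(S_1,S_2)$ is a multiple of $(I,-I)$. The last exception is the identity $\operatorname{tr}GG^\top=\operatorname{tr}G^\top G$. Section 4 verifies (N2) in examples, including at batch size one.

### 2.2 One-shot edits and compulsory continuation

The edited input has an embedding $k\in\mathbb R^h$, which can be viewed as an extra column of $W$. It receives no gradient and is exempt from ridge. The rest of the network sees it through the *readout* $Vk$.

Fix $K,\kappa>0$ and a compact set $\mathcal S$. A state is *safe* if

$$\|V\|^2+\|W\|^2\le K,\qquad\|k\|\le\kappa,\qquad(VW,\psi,Vk)\in\mathcal S.\tag{4}$$

The set $\mathcal S$ specifies acceptable behavior on both the continuing task and the edited input. An edit chooses all of $(V_0,W_0,\psi_0,k)$ before future data are drawn. Let $\mathsf{Surv}_N$ be the event that (4) holds at times $0,\dots,N$.

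**Definition 1 (Capability and lifetime).** Following Anonymous (2026), but without movement budgets, set

$$\mathsf V_N=\sup_{\text{edits}}\Pr(\mathsf{Surv}_N),\qquad N^\star=\sup\{N:\mathsf V_N\ge\tfrac12\}.$$

Randomizing the edit cannot increase $\mathsf V_N$.

**Definition 2 (Requirements on the readout).** The safety requirement is *orientation dependent* if every safe state can be made unsafe by applying to $k$ a rotation of the row space of $Z$. It is *one-sided* if, for every $(P,\psi)$, the convex hull of $\{u:(P,\psi,u)\in\mathcal S\}$ avoids zero.

For example, $\|Vk-u_*\|\le\epsilon<\|u_*\|$ is one-sided. When $P$ has rank at least two, a rotation can send $Vk$ to $-Vk$. One-sided requirements are then orientation dependent.

## 3 A FULL-ACTION CEILING AND ITS SHARPNESS

### 3.1 The ceiling

**Theorem 3 (Lifetime ceiling).** *Consider a learner as in Section 2. Suppose every $P$ occurring in $\mathcal S$ has rank at least $r\ge2$. There are $c,\bar\eta>0$ such that the following hold for all $N$ and all schedules (2) with $\eta_0\le\bar\eta$.*

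*(a) If $h=r$ and the requirement is orientation dependent, then $\mathsf V_N\le2e^{-c\tau_4(N)}$.*

*(b) If $r\ge9$ and the requirement is one-sided, then at every width $\mathsf V_N\le2e^{-c\tau_4(N)}$.*

*(c) If the requirement is orientation dependent, then without restriction on the width $\mathsf V_N\le2e^{-c\tau_8(N)}$.*

*The constants depend on $p,d,q,\lambda,K,\kappa,\mathcal S$ and the data of the noise condition. They depend on $h$ only through $\min(h,p+d)$.*

The proof in Appendix A does not locate the trajectory. It conditions on the rotation-invariant states at the ends of fixed-length blocks and tracks the conditional moments of the embedding. Their mean squared norms never increase. While the edit is probably safe, each block reduces their sum by order $\eta^4$, or by order $\eta^8$ in case (c).

Some rank condition is necessary. Take $p=d=h=1$, $\lambda=0$, and loss $|(VW-1)\xi|$ with $\xi$ uniform on $[-1,1]$. Starting from $V=W=1$, every path has $V_t=W_t\in[1-\eta_0,1+\eta_0]$. The readout then stays close to its initial value forever.

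### 3.2 A learner that attains the exponent

Let $p=d=h=r\ge2$ and $q=\lambda=0$. Use single-sample SGD on the noiseless matrix-sensing loss

$$\ell(P;\xi)=|\langle P-I,\xi\rangle|,\qquad\xi\text{ uniform on the unit ball of }\mathbb R^{r\times r}.\tag{5}$$

Take $G=\operatorname{sgn}\langle P-I,\xi\rangle\,\xi$, with $\operatorname{sgn}0=1$. Fix a unit vector $u_*$, $K>2r$, $\kappa\ge1$, and $0<\epsilon<1/2$. Safety requires $\|P-I\|\le\epsilon$ and $\|Vk-u_*\|\le\epsilon$.

**Theorem 4 (Sharpness).** *For this learner there are $c,C,\bar\eta>0$ such that every schedule (2) with $\eta_0\le\bar\eta$ satisfies, for all $N$,*

$$1-C\sqrt{\tau_4(N)}\le\mathsf V_N\le2e^{-c\tau_4(N)}.\tag{6}$$

*The single edit $V=W=I$, $k=u_*$ achieves the lower bound for every $N$.*

Appendix B gives the proof. This learner belongs to case (a), and also to case (b) when $r\ge9$. The exponent is therefore optimal in both cases.

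**Corollary 5 (Constant and decaying steps).** *In cases (a) and (b), small constant steps give $N^\star=O(\eta^{-4})$. For the learner (5), $N^\star=\Theta(\eta^{-4})$.*

*Now let $\eta_t=(t+t_0)^{-s}$, with $0<s\le1/3$ and $t_0$ large. If $s\le1/4$, every edit in cases (a) and (b) eventually fails, almost surely. If $s>1/4$, the edit in Theorem 4 survives forever with probability tending to one as $t_0\to\infty$.*

*Proof.* These schedules satisfy (2). For constant steps, $\tau_4(N)=N\eta^4$. For decaying steps, $\tau_4(\infty)$ is infinite when $s\le1/4$, and otherwise tends to zero as $t_0\to\infty$. Apply Theorems 3 and 4. □

## 4 EXAMPLES: WHICH LEARNERS ARE COVERED?

**Proposition 6.** *Suppose examples $(x,y)$ are i.i.d. and their law has a density bounded below on some ball. Under squared loss, (N2) holds at every batch size for:*

1. *the linear network $x\mapsto VWx$;*
2. *the network $x\mapsto\psi^\top\tanh(VWx)$ with $p\ge3$, provided that throughout $\mathcal S$ every $\psi_i$ is nonzero and any three rows of $P$ are linearly independent.*

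The proof is in Appendix C. The labels need not come from a network of the same type.

In the second example, require the edited output $\psi^\top\tanh(Vk)$ to lie within $\epsilon$ of a target $y_*$ with $|y_*|>\epsilon$. The output is odd in $k$, so this requirement is orientation dependent. Theorem 3 gives exponent four when $VW$ has rank $h$ throughout $\mathcal S$, and exponent eight in general.

## 5 RELATED WORK

**Edits under further training.** The capability formulation is due to Anonymous (2026), whose orthogonal-covariance proposition and fixed bias column suggested the present question. In that paper the future labels supervise the repair and the bias column enters training. Our theorems concern the unrehearsed setting and do not contain its numerical separation. Han et al. (2026) trace forgetting to output embeddings of absent tokens, which receive one-sided softmax gradients. Our embedding receives no gradient.

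**Drift and training clocks.** The closest work is Pashakhanloo & Koulakov (2023). Using a diffusion approximation near the minima of a regularized linear autoencoder, they derive rotational diffusion of order $\eta^3$. Pashakhanloo (2025) extends the calculation to other architectures and learning rules. The threat that drift poses to fixed readouts is well recognized (Rule & O'Leary, 2022).

Li et al. (2022), building on Katzenberger (1991), prove limits over $\eta^{-2}$ steps near a manifold of minima. Das et al. (2026) study a clock proportional to $\sum\eta_t^2$ for forgetting initialization. Theorem 3 instead holds uniformly over edits and requires no minimum. Theorem 4 shows that the cubic scale is not a universal ceiling.

**Proof ideas.** Accumulating small unobservable rotations follows the spirit of Mermin & Wagner (1966) and Pfister (1981). The block analysis uses ideas from discrete-time accessibility (Jakubczyk & Sontag, 1990) and nilpotent approximation (Rothschild & Stein, 1976). Marcotte et al. (2023) study Lie brackets of factor gradients, and Kunin et al. (2021) study finite-step violations of conservation laws. The sharpness proof combines Katzenberger's limit map with the standard Poisson-equation method of averaging.

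## 6 DISCUSSION AND LIMITATIONS

Under the stated hypotheses, no factorization, width, or checkpoint age makes an unrehearsed edit permanent at a small constant step size. Weight decay plays no part in the obstruction.

The constants come partly from compactness and may be very poor in high dimension. Exponent four is optimal over the class of learners, but a particular learner may forget much sooner. We do not claim that exponent eight or the rank threshold nine is optimal.

Survival includes the norm bound and the continuing task. The theorem forces the readout itself to fail when those two conditions persist. The noise conditions exclude finite datasets without continuous perturbations, as well as exact linear constraints on the gradient of $\psi$. Momentum, adaptive optimizers, and controllers that remember past gradients are not covered.

## A PROOF OF THE CEILING

### A.1 Exact block dynamics

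Let $\mathcal X$ be the compact set of pairs $(X,\psi)$ such that $X\succeq0$, $\operatorname{rank}X\le h$, $\operatorname{tr}X\le K$, and $(X_{12},\psi)$ occurs in $\mathcal S$. Put $z=Zk$. Its top block $z^{(1)}$ is the readout.

With

$$M(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},$$

the factor update is $Z_{t+1}=((1-\eta_t\lambda)I-\eta_tM(G_t))Z_t$.

Consider a block of $b=3(4n^2+q)$ steps whose first step size is $\eta$. Primes denote values at its end. Then

$$Z'=a\Lambda Z,\qquad a=\prod_t(1-\eta_t\lambda),\qquad\Lambda=\prod_t\bigl(I-\eta M(c_tG_t)\bigr).\tag{7}$$

Later factors stand on the left. The numbers $c_t=\eta_t/(\eta(1-\eta_t\lambda))=1+O(\eta)$ are deterministic.

For an $n\times n$ block matrix $B$, define

$$\begin{aligned}
\pi_1B&=B_{12},&\pi_2B&=\operatorname{diag}(B_{11},B_{22})-\tfrac{\pi_4B}{n}\operatorname{diag}(I,-I),\\
\pi_3B&=B_{12}-B_{21}^\top,&\pi_4B&=\operatorname{tr}B_{11}-\operatorname{tr}B_{22}.
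\end{aligned}$$

Together these are linear coordinates on all $n\times n$ matrices. The range of $\pi_2$ consists of the block-diagonal matrices whose blocks have equal traces. It equals $\mathfrak s\oplus\mathfrak k$, where $\mathfrak s$ is its symmetric part and $\mathfrak k=\mathfrak{so}(p)\oplus\mathfrak{so}(d)$.

Rescale the outcome of the block:

$$T=\left(\frac{\psi'-a\psi}{\eta},\ \Bigl(\eta^{-j}\pi_j(\Lambda-I)\Bigr)_{j=1}^4\right).\tag{8}$$

Even products of matrices $M(G)$ are block diagonal, and odd products are off-diagonal. Also $\pi_3M(G)=0$ and $\pi_4(M(G)M(G'))=0$. Hence the matrix coordinates of $T$ are polynomials in $\eta$ and the $c_tG_t$.

To describe the limit as $\eta\to0$, consider pairs $(I+\sum_{j=1}^4\zeta^jB_j,\,v)$ with $v\in\mathbb R^q$. Multiply the first entries modulo $\zeta^5$ and add the second entries. This defines a Lie group of dimension $4n^2+q$. For a map $(G,g)$ on $\Xi$, put

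$$s(\xi)=\bigl(I-\zeta M(G(\xi)),\,-g(\xi)\bigr),\qquad\Pi_j=s(\xi_j)\cdots s(\xi_1).$$

The limit of (8) is $T_0=(v,\pi_1B_1,\dots,\pi_4B_4)$, evaluated at $\Pi_b$.

### A.2 A block spreads in every rescaled direction

**Lemma 7.** *If $(G,g)$ is $C^1$ and rich, then $T_0$ has surjective differential at some point of $\Xi^b$.*

*Proof.* The maximal rank of $d\Pi_j$ is nondecreasing in $j$ and at most $4n^2+q$. For some $j\le b$ it therefore takes the same value at $j$ and $j+3$. Choose a point attaining this rank for $\Pi_j$, and let $\mathcal T$ be the range of $(d\Pi_j)\Pi_j^{-1}$ there.

Let $\mathcal D$ be the span of the ranges of $s^{-1}ds$ over all of $\Xi$. For any group-valued map $\Pi$,

$$d(s\Pi)(s\Pi)^{-1}=\operatorname{Ad}(s)\bigl(s^{-1}ds+(d\Pi)\Pi^{-1}\bigr).$$

Appending three arbitrary factors cannot increase the rank. Thus, for all values $s',s''$ of $s$, the space $\mathcal T$ contains

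$$\mathcal D,\qquad\operatorname{Ad}(s')^{-1}\mathcal D,\qquad\operatorname{Ad}(s')^{-1}\operatorname{Ad}(s'')^{-1}\mathcal D.$$

Consequently, applying at most two operators of the form $\operatorname{Ad}(s')^{-1}-1$ to $\mathcal D$ gives elements of $\mathcal T$. Such an operator removes the vector entry. It changes a leading term $\zeta^iB$ into $\zeta^{i+1}[M',B]$, where $M'=M(G')$ belongs to $s'$. By richness, the available $G'$ span $\mathbb R^{p\times d}$.

We have

$$s^{-1}ds=\bigl(-\zeta\,dM-\zeta^2M\,dM+O(\zeta^3),\,-dg\bigr),$$

and the symmetric part of $M\,dM$ is $\frac12d(M^2)$. Since $\Xi$ is connected, richness says by duality that the derivatives of $(g,G,M^2)$ span $\mathbb R^q\times\mathbb R^{p\times d}\times\mathfrak s$. We obtain the following leading coefficients in $\mathcal T$.

*Order one.* The vector entry and the coefficient $M(G)$ can be prescribed arbitrarily.

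*Order two.* For each $S\in\mathfrak s$, some element of $\mathcal D$ equals $(\zeta^2(S+A)+O(\zeta^3),0)$ with $A\in\mathfrak k$. The commutators $[M(G'),M(G'')]$ also occur. They span $\mathfrak k$, as one sees by taking matrix units in a common row or column. This gives the whole range of $\pi_2$.

*Order three.* For $S=\operatorname{diag}(S_1,S_2)$,

$$\pi_3[M',S+A]=2(G'S_2-S_1G').$$

Take $S_2=0$ and $S_1$ invertible and traceless, which is possible because $p\ge2$. These matrices span the range of $\pi_3$.

*Order four.* For off-diagonal $B$ we have $\pi_4[M(G''),B]=-2\langle G'',\pi_3B\rangle$. This is nonzero for a suitable $G''$ and an order-three coefficient $B$.

Multiplication on either side by group elements preserves leading coefficients. Append any $b-j$ factors. The listed tangent vectors then give a block-triangular part of $dT_0$ with surjective diagonal blocks. □

**Lemma 8.** *There are $\alpha',L',R>0$ with the following property. For small $\eta$ and any block starting in $\mathcal X$, the law of $T$ dominates a measure of mass at least $\alpha'$, density at most $L'$, and support in $\{\|T\|\le R\}$.*

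*Proof.* We use an elementary fact. Suppose a $C^1$ map has surjective differential on a compact set $E$. Then all maps sufficiently $C^1$-close to it near $E$ push Lebesgue measure on $E$ to measures of uniformly bounded density. Indeed, cover $E$ by finitely many small balls and complete the map on each by linear coordinates. The completed maps remain injective, with Jacobian bounded below, under small perturbations. Change variables and integrate out the added coordinates.

Under (N1), use the gradients themselves as the variables $\xi$. The identity map is rich, because $S_1G+GS_2=0$ for all $G$ forces $(S_1,S_2)\in\mathbb R(I,-I)$. The map $T_0$ is polynomial, so Lemma 7 makes its differential surjective almost everywhere.

The joint gradient law dominates a measure of mass at least $\alpha^b$ and density at most $L^b$ on a fixed product of balls. Choose a compact set $E$ of regular points whose complement in this product has volume at most $\alpha^b/(2L^b)$. Since $T\to T_0$ in $C^1$ on bounded sets, the fact applies.

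Under (N2), fix a point of $\mathcal X$ and a small closed ball $E\subset\Xi^b$ of regular points supplied by Lemma 7. For data near $E$, the changes of state within the block, and their data derivatives, are $O(\eta)$. Thus the true map from data to $T$ is $C^1$-close to $T_0$ for small $\eta$ and nearby starting points. The data law dominates $\alpha^b$ times Lebesgue measure on $E$. Apply the fact and take a finite cover of $\mathcal X$. □

### A.3 Rotations available within one block

Call $Y$ *4-admissible at $X$* if $\|Y\|\le1$ and $YX+XY^\top=0$. Call it *2-admissible* if also $\pi_3Y=0$ and $\pi_4Y=0$. In either case $e^{sY}Xe^{sY^\top}=X$.

For antisymmetric $A$, define in an eigenbasis of $X$

$$Y_X(A)_{ij}=\frac{2x_i}{x_i+x_j}A_{ij},\tag{9}$$

with multiplier one when $x_i=x_j=0$. This matrix has norm at most $2\|A\|$, has antisymmetric part $A$, and satisfies $YX+XY^\top=0$. In particular, $A\in\mathfrak k$ implies $\pi_3Y_X(A)=0$. Moreover,

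$$Y_X(A)X^{1/2}=X^{1/2}\Omega,\qquad\Omega_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}A_{ij},\tag{10}$$

where $\Omega_{ij}=0$ if both eigenvalues vanish. As $A$ ranges over $\mathfrak{so}(n)$, the matrix $\Omega$ ranges over all antisymmetric maps of $\operatorname{range}X$.

The left side of (10) is jointly continuous in $(X,A)$, including where the rank changes. This follows because $2x\sqrt y/(x+y)$ extends continuously to $[0,\infty)^2$.

The remaining condition $\pi_4Y=0$ removes at most one dimension from $\mathfrak k$. The next lemma shows that a useful direction always remains.

**Lemma 9.** *If $X\succeq0$, $\operatorname{rank}X_{12}\ge9$, and $0\ne z\in\operatorname{range}X$, then $A\mapsto Y_X(A)z$ has rank at least two on $\mathfrak k$.*

*Proof.* Work on $\mathcal R=\operatorname{range}X$. Write $u\wedge v=uv^\top-vu^\top$ and $\mathcal LB=XB+BX$. The operator $\mathcal L$ is positive definite.

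Let $\mathcal A_1,\mathcal A_2$ be the projections of $\mathbb R^p\oplus0$ and $0\oplus\mathbb R^d$ onto $\mathcal R$. Each has dimension at least nine, and their sum is $\mathcal R$. The compressions of elements of $\mathfrak k$ form $\wedge^2\mathcal A_1+\wedge^2\mathcal A_2$. Up to the invertible factor $2X$, the map in question is $A\mapsto\mathcal L^{-1}(A)z$ on this space. It satisfies

$$\langle w,\mathcal L^{-1}(A)z\rangle=\tfrac12\langle\mathcal L^{-1}(w\wedge z),A\rangle.\tag{11}$$

Suppose its rank is at most one.

*Step 1: an orthogonal splitting.* For $w\in\mathcal A_1\cap\mathcal A_2$ we may take $A=w\wedge z$. Then (11) is positive unless $w$ is parallel to $z$. Hence $\dim(\mathcal A_1\cap\mathcal A_2)\le2$.

Put $U_2=\mathcal A_2$ and $U_1=\mathcal R\ominus U_2$. Then $U_1=\mathcal R\cap(\mathbb R^p\oplus0)\subset\mathcal A_1$, and both spaces have dimension at least seven. Let $E_1,E_2$ be their orthogonal projections.

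Set $y(t)=(X+t)^{-1}z$. Direct calculation gives

$$\mathcal L\bigl(y(t)\wedge y(-t)\bigr)=\bigl(y(t)-y(-t)\bigr)\wedge z.$$

The adjoint in (11) also has rank at most one. There are therefore fixed $A_1,A_2$ and a nonzero rational function $c(t)$ with

$$E_jy(t)\wedge E_jy(-t)=c(t)A_j,\qquad j=1,2.\tag{12}$$

If both left sides vanish identically, take $A_1=A_2=0$ and $c=1$.

*Step 2: $z$ involves at most five distinct eigenvalues.* Let $x_1,\dots,x_\nu>0$ be the distinct eigenvalues at which $z$ has a nonzero component. These components span $\mathcal C=\operatorname{span}_t\,y(t)$. Put

$$f(t)=y(t)\prod_{i=1}^\nu(t+x_i),\qquad d_j=\dim E_j\mathcal C.$$

The vector polynomial $f$ has degree at most $\nu-1$. The vectors $f(-x_i)$ form an orthogonal basis of $\mathcal C$, and $d_1+d_2\ge\nu$.

If $A_j\ne0$, equation (12) confines $E_jy(t)$ to a fixed plane, so $d_j\le2$.

If $A_j=0$ and $E_jf\ne0$, divide $E_jf$ by the greatest common divisor $q_j$ of its entries. The quotient has coprime entries and is parallel to its reflection under $t\mapsto-t$. The two therefore differ by a constant factor. The quotient is nonzero at zero, so that factor is one. Thus, for a vector polynomial $e_j$,

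$$E_jf(t)=q_j(t)e_j(t^2),\qquad d_j\le\frac{\nu+1-\deg q_j}{2}.\tag{13}$$

Assume $\nu\ge6$ and put $D=\lceil\nu/2\rceil$. In all cases $d_j\le D$, so both $d_j$ are at least $\nu-D\ge3$. Hence $A_1=A_2=0$, and (13) gives $\deg q_1+\deg q_2\le2$.

For generic $t$, the vectors $y(t),y(-t)$ span a plane whose two projections have dimension at most one. That plane equals the sum of its projections. It follows that $\mathcal C=E_1\mathcal C\oplus E_2\mathcal C$. After relabeling, $d_1=D$ and $d_2=\nu-D$.

For $u\in E_j\mathcal C$, write $\langle u,f(t)\rangle=q_j(t)e_u(t^2)$. The map $u\mapsto e_u$ is injective into the polynomials of degree less than $D$. For $j=1$ it is onto. For $j=2$ it is onto when $\nu$ is even, and its image has codimension one otherwise.

Choose $0\ne v\in E_2\mathcal C$ with $\deg e_v=0$ in the even case and $\deg e_v\le1$ in the odd case. The polynomial

$$\phi(x)=q_1(-x)q_2(-x)e_v(x^2)$$

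has at most two positive roots in the even case and three in the odd case, counted with multiplicity. In both cases this number is less than $D$. We can therefore choose $u\in E_1\mathcal C$ with $e_u(x^2)=\prod_\rho(x^2-\rho^2)$, the product running over those roots.

The function $\phi(x)e_u(x^2)$ does not change sign for $x>0$ and has at most three zeros there. Hence

$$\langle u,v\rangle=\sum_{i=1}^\nu\frac{\phi(x_i)e_u(x_i^2)}{\|f(-x_i)\|^2}\ne0.$$

This contradicts $U_1\perp U_2$. Thus $\nu\le5$.

*Step 3: two independent directions.* For $t,t'>0$ we have $\langle y(t),y(t')\rangle>0$. So there is a $j$ for which $E_jy(t)\ne0$ for every $t>0$. Choose $u\in U_j$ such that $\varphi(x)=\langle u,y(x)\rangle$ is nonzero at every eigenvalue of $X|_{\mathcal R}$.

For $v\in U_j\cap\mathcal C^\perp$,

$$\mathcal L^{-1}(v\wedge u)z=\int_0^\infty e^{-tX}(vu^\top-uv^\top)e^{-tX}z\,dt=\varphi(X)v.$$

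These $v$ form a space of dimension at least $7-5=2$, and $\varphi(X)$ is invertible. This contradicts the rank assumption. □

From now on, let $\omega=2$ in cases (a) and (b), and $\omega=4$ in case (c). For a tensor $\mu$ of order $j$, write

$$Y\cdot\mu=\frac{d}{ds}\Big|_{s=0}(e^{sY})^{\otimes j}\mu.$$

**Lemma 10.** *There are $\varepsilon\in(0,1)$ and $j_0$ with the following property. Let $(X,\psi)\in\mathcal X$, and let $z=X^{1/2}m$ for a random vector with $\|m\|\le\kappa$. If*

$$\Pr\{(X_{12},\psi,z^{(1)})\in\mathcal S\}\ge1-\varepsilon,$$

*then $\|Y\cdot\mathbb Ez^{\otimes j}\|\ge\varepsilon$ for some $1\le j\le j_0$ and some $\omega$-admissible $Y$.*

*Proof.* Otherwise take counterexamples $(X_i,\psi_i,m_i)$ with $\varepsilon=1/i$ and $j_0=i$. Along a subsequence, $(X_i,\psi_i)\to(X,\psi)$ and $m_i\to m$ in law. Since $\mathcal S$ is closed, the limit $z=X^{1/2}m$ is acceptable almost surely.

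In case (c), continuity in (10) gives $Y_X(A)\cdot\mathbb Ez^{\otimes j}=0$ for all $A\in\mathfrak{so}(n)$ and all $j$. Moments determine a compactly supported law. The law of $z$ is therefore invariant under every $e^{sY_X(A)}$. By (10), its support contains the image under $X^{1/2}$ of a centered sphere in $\operatorname{range}X$, of radius in $[0,\kappa]$. Factoring $X=ZZ^\top$ at width $h$ gives a safe state all of whose rotations are safe. This contradicts orientation dependence.

In case (a), write $X_i=Z_iZ_i^\top$ with blocks $V_i,W_i^\top$. Both blocks have full column rank. Their pseudoinverses are uniformly bounded, by the cap and the compactness of $\mathcal S$. Equation (10) gives $Y_{X_i}(A)Z_i=Z_i\Omega_i$ for an antisymmetric $\Omega_i$ with $\|\Omega_i\|\le\|A\|$. The matrix

$$\operatorname{diag}\bigl(V_i\Omega_iV_i^+,\ W_i^\top\Omega_i(W_i^\top)^+\bigr)$$

acts in the same way on $\operatorname{range}X_i$ and has traceless diagonal blocks. It is thus a bounded multiple of a 2-admissible matrix. The argument for case (c) applies.

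In case (b), choose a hyperplane of $\mathfrak k$ on which $\pi_4Y_{X_i}(\cdot)$ vanishes. Pass to a subsequence along which these hyperplanes converge. Then $Y_X(A)\mathbb Ez=0$ on the limiting hyperplane. One-sidedness gives $\mathbb Ez\ne0$, contradicting Lemma 9. □

### A.4 The end state cannot reveal the rotation

**Lemma 11.** *Let a block start at $(X,\psi)\in\mathcal X$. Let $\mu$ be a tensor of order $j\le j_0$ with $\|\mu\|\le(\sqrt K\kappa)^j$. Suppose $\|Y\cdot\mu\|\ge\varepsilon$ for an $\omega$-admissible $Y$. For small $\eta$, every Borel function $\varphi$ satisfies*

$$\Pr\bigl\{\|T\|\le R,\ \|\Lambda^{\otimes j}\mu-\varphi(X',\psi')\|>c\eta^\omega\bigr\}\ge\alpha'/2,$$

*where $c>0$ and the threshold on $\eta$ are uniform.*

*Proof.* Regard $\mathcal B_R=\{\|T\|\le R\}$ as a set of pairs $(\Lambda,\psi')$. We first show that, for $|s|\le\eta^\omega$, the map $\Lambda\mapsto\Lambda e^{sY}$ sends $\mathcal B_R$ into a fixed $\mathcal B_{R'}$. This is immediate when $\omega=4$.

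When $\omega=2$, points of $\mathcal B_R$ satisfy $\Lambda=I+M(\Lambda_{12})+O(\eta^2)$ and $\Lambda_{12}=O(\eta)$. Therefore

$$\Lambda e^{sY}-\Lambda=sY+sM(\Lambda_{12})Y+O(\eta^4).$$

This difference is $O(\eta^2)$. Its $\pi_3$ coordinate is $O(\eta^3)$ because $\pi_3Y=0$. Its $\pi_4$ coordinate is $O(\eta^4)$ because $\pi_4Y=0$ and $\pi_4(M(G)Y)=-\langle G,\pi_3Y\rangle=0$. This proves the inclusion.

The same map preserves $X'=a^2\Lambda X\Lambda^\top$ and has Jacobian $1+o(1)$. For small $\eta$ it moves $\Lambda^{\otimes j}\mu$ by at least $\varepsilon|s|/2$.

Fix an integer $l$ and put $c=\varepsilon/(8l)$. Let $\mathcal E\subset\mathcal B_R$ be the set on which the error in the statement is at most $c\eta^\omega$. Its images at $s=i\eta^\omega/l$, for $1\le i\le l$, are disjoint. Indeed, an overlap would give two points of $\mathcal E$ with the same $(X',\psi')$ whose tensors differ by more than $2c\eta^\omega$.

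In $T$ coordinates, it follows that $\operatorname{vol}\mathcal E\le2\operatorname{vol}(\mathcal B_{R'})/l$. Choose $l$ so that $L'$ times this bound is at most $\alpha'/2$, and apply Lemma 8. □

### A.5 Accumulation over blocks

*Proof of Theorem 3.* Fix an initially safe edit and index block boundaries by $i$. Write $z_0=X_0^{1/2}m_0$ with $\|m_0\|\le\kappa$. Polar decomposition gives Borel choices $O_i\in O(n)$ such that

$$a_i\Lambda_iX_i^{1/2}=X_{i+1}^{1/2}O_i.$$

Set $m_{i+1}=O_im_i$. Then $z_i=X_i^{1/2}m_i$ and $\|m_i\|\le\kappa$ for every $i$.

Let $\mathcal G_i$ be generated by the pairs $(X_l,\psi_l)$ at block boundaries $l\le i$. Put $\bar m_{i,j}=\mathbb E[m_i^{\otimes j}\mid\mathcal G_i]$. The law of the next block depends only on time and $(X_i,\psi_i)$. That block is therefore conditionally independent of $m_i$ given $\mathcal G_i$, and

$$\bar m_{i+1,j}=\mathbb E[O_i^{\otimes j}\bar m_{i,j}\mid\mathcal G_{i+1}].$$

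Since $O_i$ is orthogonal, Pythagoras gives

$$\mathbb E\|\bar m_{i,j}\|^2-\mathbb E\|\bar m_{i+1,j}\|^2=\mathbb E\|O_i^{\otimes j}\bar m_{i,j}-\bar m_{i+1,j}\|^2.\tag{14}$$

Call boundary $i$ *good* if the conditional probability of safety given $\mathcal G_i$ is at least $1-\varepsilon$. At a good boundary, $(X_i,\psi_i)\in\mathcal X$. Apply Lemma 10 to the conditional law of $m_i$. It supplies $j$ and $Y$ for $\mu=(X_i^{1/2})^{\otimes j}\bar m_{i,j}$.

Applying $a_i^{-j}(X_{i+1}^{1/2})^{\otimes j}$ to the difference on the right of (14) gives

$$\Lambda_i^{\otimes j}\mu-\varphi(X_{i+1},\psi_{i+1}),$$

where $\varphi$ is fixed once $\mathcal G_i$ is given. The operator applied is uniformly bounded on $\{\|T\|\le R\}$. By Lemma 11, the sum of (14) over $j\le j_0$ is at least $c\eta_{ib}^{2\omega}\Pr(i\text{ is good})$. Telescoping yields

$$c\sum_{i\ge0}\eta_{ib}^{2\omega}\Pr(i\text{ is good})\le\sum_{j=1}^{j_0}\kappa^{2j}.\tag{15}$$

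Suppose $\Pr(\mathsf{Surv}_N)\ge1-\varepsilon/2$. By Markov's inequality, every boundary with $ib\le N$ is good with probability at least $1/2$. The steps are nonincreasing, so (15) forces $\tau_{2\omega}(N)\le C_0$ for a uniform constant $C_0$.

This conclusion holds from every safe state and every starting time. Divide time into consecutive windows on which $\sum\eta_t^{2\omega}$ lies in $(C_0,C_0+1]$. The Markov property gives

$$\Pr(\mathsf{Surv}_N)\le(1-\varepsilon/2)^{\lfloor\tau_{2\omega}(N)/(C_0+1)\rfloor}\le2e^{-c\tau_{2\omega}(N)}.$$

Take the supremum over edits. The width enters the constants only through the condition $\operatorname{rank}X\le h$. □

## B PROOF OF SHARPNESS

The subgradient in (5) is uniform on a half-ball, or on the full ball when $P=I$. Thus (N1) holds, and Theorem 3(a) gives the upper bound in (6). For the lower bound we may assume $N\ge1$ and $\tau:=\tau_4(N)\le1$.

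We use two standard results.

- *Smooth limit map* (Fenichel, 1979; Falconer, 1983). Suppose a smooth function has a manifold of minima with positive definite normal Hessian. Near this manifold, the limit map of its gradient flow is smooth. On the manifold, its differential is the orthogonal projection onto the tangent space.
- *Geometric ergodicity* (Meyn & Tweedie, 2009, Theorem 15.0.1). Suppose a Markov kernel satisfies $Qw\le(1-c)w+C$ with $w\ge1$. Suppose also that, uniformly on each sublevel set of $w$, every sufficiently high power of $Q$ dominates a positive multiple of one fixed probability measure. Then $Q$ has a unique invariant law $\pi$. For bounded $f$, $|Q^jf-\pi f|\le C_f\vartheta^jw$ with $\vartheta<1$.

### B.1 Fluctuations away from the rotation orbit

Put

$$\Delta=VW-I,\qquad D=V^\top V-WW^\top,\qquad\varrho=\|\Delta\|+\|D\|.$$

The identity $(VV^\top)^2=VDV^\top+(I+\Delta)(I+\Delta)^\top$ shows that $VV^\top=I+O(\varrho)$ for small $\varrho$. Hence $W=V^\top+O(\varrho)$, and the state is within $O(\varrho)$ of

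$$\mathcal O=\{(O,O^\top):O\in O(r)\}.$$

Fix a small $\varrho_*>0$, and let $\sigma$ be the first time that $\varrho_t>\varrho_*$. All one-step estimates below are on $\{t<\sigma\}$, and $\mathbb E_t$ denotes conditioning on the past.

The exact updates are

$$\begin{aligned}
\Delta^+&=\Delta-\eta(VV^\top G+GW^\top W)+\eta^2GW^\top V^\top G,\\
D^+&=D+\eta^2(WG^\top GW^\top-V^\top GG^\top V).
\end{aligned}\tag{16}$$

By symmetry there are $\beta_1,\beta_2>0$ with

$$\mathbb E_tG=\beta_1\Delta/\|\Delta\|,\qquad\mathbb E_tGG^\top=\mathbb E_tG^\top G=\beta_2I.$$

The first mean is zero when $\Delta=0$.

Set $\delta_t=\Delta_t/\eta_t$. By (2) and (16),

$$\delta_{t+1}=\delta_t-2G_t+e_t(G_t),\qquad\|e_t\|_{C^1}\le C(\varrho_t+\eta_t),\tag{17}$$

where the $C^1$ norm is taken on the unit ball. For small $\varrho_*$ and $\eta_0$, the increments have norm at most three. The mean increment of $\|\delta_t\|$ is at most $-\beta_1$ outside a fixed ball. Thus, for a small $c_0>0$,

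$$\mathbb E_te^{2c_0\|\delta_{t+1}\|}\le(1-c)e^{2c_0\|\delta_t\|}+C.\tag{18}$$

The increments of $D$ are $O(\eta_t^2)$, and $\mathbb E_tD_{t+1}=(1-\beta_2\eta_t^2)D_t$. Expansion around this mean and Young's inequality give

$$\begin{aligned}
\mathbb E_t\|D_{t+1}\|^6&\le(1-\beta_2\eta_t^2)\|D_t\|^6+C\eta_t^4\|D_t\|^4+C\eta_t^{12}\\
&\le(1-\tfrac12\beta_2\eta_t^2)\|D_t\|^6+C\eta_t^8.
\end{aligned}$$

Also $\eta_{t+1}^6\ge(1-6\eta_t^3)\eta_t^6$. Write $w(\delta)=e^{c_0\|\delta\|}$. Induction from $\Delta_0=D_0=0$ yields

$$\mathbb E[\mathbf1_{t\le\sigma}w(\delta_t)^2]\le C,\qquad\mathbb E[\mathbf1_{t\le\sigma}\varrho_t^6]\le C\eta_t^6.\tag{19}$$

In particular, $\Pr(\sigma\le N)\le C\sum_{t=1}^N\eta_t^6\le C\tau$.

### B.2 A frame with small increments

Near $\mathcal O$, let $\Phi$ be the limit map of gradient flow for $\frac12\|VW-I\|^2$. Let $F(V,W)\in O(r)$ be the orthogonal polar factor of the first component of $\Phi(V,W)$. Then $F$ is smooth and $F=V+O(\varrho)$.

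For orthogonal $U,O$,

$$F(UVO^\top,OWU^\top)=UF(V,W)O^\top,\qquad F(W^\top,V^\top)=F(V,W).\tag{20}$$

The second identity holds because an invertible matrix and its inverse transpose have the same polar factor.

Write $v_G=(GW^\top,V^\top G)$, so that the SGD step is $-\eta v_G$. We examine the first three Taylor terms of $F$.

*First order.* The function $F$ is constant along the flow, so $dF[v_\Delta]=0$. Since $\mathbb E_tG$ is parallel to $\Delta$, the first-order term has conditional mean exactly zero. On $\{VW=I\}$, each $v_G$ is a normal vector, so $dF[v_G]=0$ there. Consequently $dF[v_G]=O(\varrho)$ and

$$\|F_{t+1}-F_t\|\le C(\eta_t\varrho_t+\eta_t^2).\tag{21}$$

*Second order.* Since $G=\pm\xi$, the mean second-order term is $\eta^2AF$, where

$$A=\tfrac12\,\mathbb E\,d^2F[v_\xi,v_\xi]\,F^\top$$

is smooth. We claim that $A=O(\varrho^2)$. Differentiating $FF^\top=I$ twice gives

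$$A+A^\top=-\mathbb E\,dF[v_\xi]\,dF[v_\xi]^\top=O(\varrho^2).$$

By (20), $A$ is invariant under hidden orthogonal changes of basis and under $(V,W)\mapsto(W^\top,V^\top)$. It is equivariant under simultaneous conjugation of $V$ and $W$. Its antisymmetric part therefore vanishes at $(I,I)$.

The $O(r)$-equivariant linear maps of a matrix $B$ are spanned by $B$, $B^\top$, and $(\operatorname{tr}B)I$. So the derivative of the antisymmetric part at $(I,I)$ has the form

$$(\dot V,\dot W)\mapsto c_1(\dot V-\dot V^\top)+c_2(\dot W-\dot W^\top).$$

Hidden-rotation invariance gives $c_1=c_2$. Transposition invariance gives $c_1=-c_2$. The derivative is zero, and (20) transports this conclusion to all of $\mathcal O$. The claim follows.

*Third order.* Define

$$\chi(\delta)=-\tfrac16\,\mathbb E\,d^3F(I,I)[v_G,v_G,v_G],\qquad G=\operatorname{sgn}\langle\delta,\xi\rangle\,\xi,$$

with $v_G$ evaluated at $(I,I)$. This function is bounded and odd. By (20), the mean third-order term is $\eta^3(\chi(\delta)F+O(\varrho))$.

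Combining the three terms,

$$\mathbb E_t[F_{t+1}-F_t]=\eta_t^3\chi(\delta_t)F_t+O(\eta_t^2\varrho_t^2+\eta_t^4).\tag{22}$$

### B.3 Removing the cubic term

Let $Q$ be the kernel of $\delta\mapsto\delta-2\operatorname{sgn}\langle\delta,\xi\rangle\,\xi$. It satisfies (18). By Jensen's inequality it also satisfies a drift inequality for $w$.

If $\frac12\le\|\delta\|\le\frac32$, the support of $Q(\delta,\cdot)$ contains the ball of radius $\frac12$ about zero. The kernel therefore dominates a fixed multiple of Lebesgue measure on that ball. From $\|\delta\|\le2$, one step lands in this annulus with probability bounded below. From $\|\delta\|>2$, one step decreases the norm by at least $\frac12$ with probability bounded below. The minorization required for geometric ergodicity follows.

The kernel commutes with $\delta\mapsto-\delta$. Its invariant law is thus symmetric, and $\pi\chi=0$. Hence $H=\sum_{j\ge0}Q^j\chi$ satisfies

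$$H-QH=\chi,\qquad\|H\|\le Cw.$$

The perturbation in (17) changes the Jacobian, and moves the boundary of the half-ball, by $O(\varrho_t+\eta_t)$. The true law of $\delta_{t+1}$ is therefore within total variation $C(\varrho_t+\eta_t)$ of $Q(\delta_t,\cdot)$. Both laws are supported within distance three of $\delta_t$, so

$$\mathbb E_tH(\delta_{t+1})=QH(\delta_t)+O\bigl((\varrho_t+\eta_t)w(\delta_t)\bigr).$$

Put $\widetilde F_t=F_t+\eta_t^3H(\delta_t)F_t$. The cubic term in (22) cancels. Using (2) and (21), we obtain

$$\begin{aligned}
\|\mathbb E_t[\widetilde F_{t+1}-\widetilde F_t]\|&\le C\bigl(\eta_t^2\varrho_t^2+\eta_t^3(\varrho_t+\eta_t)w(\delta_t)\bigr),\\
\|\widetilde F_{t+1}-\widetilde F_t\|&\le C\bigl(\eta_t\varrho_t+\eta_t^2+\eta_t^3w(\delta_t)\bigr).
\end{aligned}$$

By (19), on $\{t<\sigma\}$ the first bound has expectation $O(\eta_t^4)$, and the second has second moment $O(\eta_t^4)$. Doob's decomposition and maximal inequality give

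$$\mathbb E\max_{t\le N\wedge\sigma}\|\widetilde F_t-\widetilde F_0\|\le C(\tau+\sqrt\tau).$$

Equation (19) also gives

$$\mathbb E\max_{t\le N\wedge\sigma}\|\widetilde F_t-F_t\|^2\le C\sum_{t\le N}\eta_t^6\le C\tau.$$

Since $F_0=I$, we conclude that $\mathbb E\max_{t\le N\wedge\sigma}\|F_t-I\|\le C\sqrt\tau$.

Choose $\varrho_*$ small enough that $\varrho\le\varrho_*$ implies the energy cap, $\|\Delta\|\le\epsilon$, and $\|V-F\|\le\epsilon/2$. Failure by time $N$ then requires either $\sigma\le N$ or $\max_{t\le N\wedge\sigma}\|F_t-I\|>\epsilon/2$. These events have total probability at most $C\sqrt\tau$. This proves Theorem 4. □

## C VERIFICATION OF THE EXAMPLES

*Proof of Proposition 6.* Let $\Xi$ be a product of copies of the given ball, one for each example in the minibatch. Setting all examples equal reduces richness to the single-example case. Use the input $x$ and the residual $e$ as coordinates; they range over an open set.

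For the linear network, $G=ex^\top$, and (3) is the polynomial

$$e^\top Bx+\|x\|^2e^\top S_1e+\|e\|^2x^\top S_2x.$$

If it is constant, then $B=0$ and $e^\top S_1e/\|e\|^2=-x^\top S_2x/\|x\|^2$ for all nonzero $e,x$. Both ratios are therefore constant, which proves richness.

For the tanh network, let $P_j$ be the rows of $P$ and put $f_j(x)=\psi_j\operatorname{sech}^2(P_jx)$. Then $g=e\tanh(Px)$ and $G=ef(x)x^\top$. If (3) is constant, its coefficients of $e$ and $e^2$ vanish:

$$\sum_j\bigl(v_j\tanh(P_jx)+(B_jx)f_j(x)\bigr)=0,\qquad\|x\|^2f^\top S_1f+\|f\|^2x^\top S_2x=0.$$

These identities extend analytically to all real $x$ and meromorphically to complex $x$.

Let $\mathcal H_j=\{x:P_jx=i\pi/2\}$. At a generic point of $\mathcal H_j$, only the $j$th unit has a pole. The double pole in the first identity forces $B_jx=0$ on $\mathcal H_j$. This affine hyperplane misses the origin, so $B_j=0$. The simple pole then forces $v_j=0$.

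Since $f(0)\ne0$, the second identity makes $x^\top S_2x/\|x\|^2$ extend continuously to zero. Hence $S_2=-cI$ for some $c$, and $f^\top(S_1-cI)f=0$. The fourth-order poles on the $\mathcal H_j$ eliminate the diagonal entries of $S_1-cI$.

Because any three rows are independent, only units $j$ and $l$ have poles at a generic point of $\mathcal H_j\cap\mathcal H_l$. The coefficient of $f_jf_l$ must therefore vanish as well. Thus $S_1=cI$. □
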